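# CALIGRAM: **Cali**brated **Gram**–Schmidt for Binary Latent Feature Models with Sparse Loadings and Unknown Monotone Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods can recover binary latent features when the mean response is linear in them, but many standard models are nonlinear. We study $N$ subjects, $J$ items and $K$ binary features, and let every item have its own unknown monotone link. Our main result assumes that each item loads on a bounded number of features, and that nearly all items of each feature give well-separated means to the different patterns of their features. The features must have comparable numbers of items, and no feature's items may be nearly contained in another's. Every small set of features must show each of its patterns in a constant fraction of the subjects.

Under these conditions, a polynomial-time algorithm recovers $K$ and the entire feature matrix with high probability, up to permuting and complementing columns. It suffices that $N$ and the number of items per feature exceed a constant times $\log(NJ)$, and this order of test length is optimal. No pure subjects, pure items, rank condition or model for the dependence among features is needed. The main tool is a nonlinear Gram–Schmidt procedure that denoises the responses without knowing the features. For Lipschitz links and possibly dense loadings of bounded $\ell_1$ norm, this procedure alone estimates the mean matrix consistently whenever $J/K\to\infty$ and $N/\log J\to\infty$.

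**Keywords:** Binary Latent Feature Models; Unknown Link; Exact Recovery; Calibration; Cognitive Diagnosis Models; Noisy-Or Networks.

## 1 Introduction

**Binary Latent Features with Unknown Links.** Let $\mathbf A\in\{0,1\}^{N\times K}$ be an unknown deterministic matrix with rows $a_i$. We observe independent responses $R_{ij}\in[0,1]$ whose means are modeled by

$$
P_{ij}=f_j(\theta_j^\top a_i),\qquad i\in[N],\ j\in[J]. \tag{1}
$$

The loadings $\theta_j\in\mathbb R^K$, the nondecreasing links $f_j:\mathbb R\to[0,1]$ and the dimension $K$ are unknown. Intercepts are absorbed into the links. We allow misspecification of size

$$
\xi=\max_{i,j}|\mathbb ER_{ij}-P_{ij}|.
$$

Model (1) contains the additive, logistic and log-link main-effect models of cognitive diagnosis (de la Torre, 2011), noisy-or networks, and each layer of a sigmoid belief network. One test may mix items of all these types. Poisson responses, and Gaussian responses with item-specific variances, reduce to (1) by dichotomizing.

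**Existing Methods and Remaining Gaps.** The central difficulty is that there are $2^K$ possible profiles. Gu, Huang and Xu (2026) avoid it for the identity link. They observe that the profiles form a parallelotope in the leading singular subspace, and their CRYSTAL algorithm finds its edges from *pure subjects*, who possess a single feature. They list nonlinear links, unknown $K$ and misspecification as open directions. The binary factorization of Kueng and Tropp (2019) also requires linearity, as does the method of Jaffe et al. (2018), which in general takes time exponential in $K$.

For nonlinear models, identifiability is much better understood than computation (Gu and Xu, 2021; Lee and Gu, 2025; Zhang, Wang and Gu, 2026). Kivva et al. (2021) recover the latent structure from an oracle for mixtures with exponentially many components. Polynomial-time algorithms for noisy-or networks assume independent features (Jernite et al., 2013; Arora et al., 2017) or *pure items*, which load on a single feature (Halpern et al., 2015). We know of no earlier polynomial-time guarantee of exact recovery with dependent features and without pure subjects or items, even for a known logistic or noisy-or link.

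**A Replacement for Low Rank.** Nonlinear links destroy the parallelotope, and the mean matrix can have full rank. We use a property that survives. Predict each item from the preceding ones until its residual is nearly orthogonal to all earlier residuals. By Bessel's inequality, any fixed vector correlates with only a few of these residuals. This applies in particular to each unobserved column of $\mathbf A$.

Most residuals therefore nearly satisfy the normal equations of a regression on the *hidden* features. If the predictions are also calibrated, monotonicity of the links forces them to be close to the true means.

**Methodological Contribution.** CALIGRAM alternates this denoising pass with a rebuilding pass, which finds the features in the level sets of the denoised items and then decodes each subject.

Several ingredients come from earlier work. For *observed* covariates, the fact that calibration and the normal equations suffice to learn a single-index model underlies Kalai and Sastry (2009), and is developed by Gopalan et al. (2023) and Gollakota et al. (2023). The update we use to enforce these conditions is that of Trevisan et al. (2009) and Hébert-Johnson et al. (2018). Ganti et al. (2015) apply isotonic updates to low-rank matrices with one common link. Our decoder combines the slow-rate Lasso inequality (Bühlmann and van de Geer, 2011) with repeated majority voting, in the spirit of Sipser and Spielman (1996). The new steps are obtaining the normal equations without the covariates, and turning the resulting approximate fit into exact recovery.

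**Theoretical Contributions.** Theorem 1 bounds the denoising error for Lipschitz links and loadings of bounded $\ell_1$ norm, with no condition on the profiles. Theorem 2, the main result, gives exact recovery under the sparsity, separation, design and pattern-frequency conditions of Section 2. It tolerates a small constant amount of misspecification. It also allows $K$ to be exponentially larger than $N$, whereas any method that needs $\mathbf A$ to have full column rank requires $K\le N$. Proposition 2 shows that its test length has the optimal order.

**Organization.** Section 2 states the assumptions and explains how level sets identify features. Section 3 gives the algorithms, Section 4 their guarantees, and Section 5 their limitations. All proofs are in the Supplementary Material at the end.

## 2 Identifiability and Level-Set Geometry

Write $A_k,P_j,R_j\in\mathbb R^N$ for columns, and assume $N,J,K\ge2$. On $\mathbb R^N$ we use $\langle u,v\rangle=N^{-1}\sum_iu_iv_i$ and its norm $\|\cdot\|$. The ordinary norms of coefficient vectors are $|\cdot|_1$ and $|\cdot|_2$. For binary columns, put

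$$
\delta(z,z')=\|z-z'\|^2,\qquad \bar\delta(z,z')=\min\{\delta(z,z'),\delta(z,\mathbf 1-z')\}.
$$

Both satisfy the triangle inequality. Model (1) is invariant under permuting and complementing features. *Exact recovery* means recovery of $K$ and $\mathbf A$ up to these operations.

### 2.1 Assumptions

Fix positive integers $s,\kappa$ and constants $\alpha,\gamma\in(0,1)$. Let $S_j$ be the support of $\theta_j$, which is the $j$th row of the Q-matrix. Let $p_j:\{0,1\}^{S_j}\to[0,1]$ be the table of means of item $j$. Call the item *resolving* if any two entries of its table differ by at least $\gamma$.

**Assumption 1.** For every set of at most $2s$ features, each binary pattern on that set occurs in at least $\alpha N$ rows of $\mathbf A$.

**Assumption 2.** For an integer $m\ge1$ and the constant $\beta>0$ defined in (3) below:

- (a) $1\le|S_j|\le s$ for every $j$, and each feature belongs to at most $\kappa m$ of the sets $S_j$.
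- (b) For every ordered pair $k\ne l$, at least $m$ resolving items have $k\in S_j$ and $l\notin S_j$.
- (c) Each feature belongs to at most $\beta m$ non-resolving items.

Assumption 1 permits strong dependence. Suppose the rows are drawn independently from a law under which each feature has conditional probability in $[\rho,1-\rho]$ given the others. A Chernoff bound then gives the assumption with $\alpha=\rho^{2s}/2$, with high probability, once $N\gtrsim\log K$.

Assumption 2 contains quantitative versions of the distinctness and subset conditions used for identifiability by Kivva et al. (2021) and Lee and Gu (2025). It requires neither pure items nor full rank. For example, arrange an even number $K\ge4$ of features in a cycle and put $m$ items on each edge. Give loading $1$ to odd features and $2$ to even ones, and use logistic links. The assumption holds, although every loading vector annihilates $(2,-1,2,-1,\dots)$.

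Neither distinctness nor the subset condition can simply be dropped:

- With equal loadings on a four-cycle, the profiles $1010$ and $0101$ have the same means.
- The loadings $(1,2,4)$ and $(2,3,4)$ order $\{0,1\}^3$ identically except that they swap $110$ and $001$. If all items have the first loading, swapping these profiles in $\mathbf A$, adopting the second loading and adjusting the links leaves every mean unchanged.

### 2.2 Reading Features from Level Sets

A *junta* is a nonconstant Boolean function $h$ of at most $s$ features. Let $S(h)$ be the set of features on which it actually depends. We identify $h$ with the column $(h(a_i))_{i\le N}$. Two different juntas disagree on some pattern of at most $2s$ features, so Assumption 1 gives

$$
\delta(h,h')\ge\alpha\quad\text{for distinct juntas }h,h'. \tag{2}
$$

The level sets of a resolving column $P_j$ group the subjects by their pattern on $S_j$. They do not say which pattern belongs to which group, but the other items do. Let $n(h)$ count the resolving items $l$ with $S(h)\subseteq S_l$. By (2), these are the resolving items for which $h$ is a function of $P_l$.

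**Proposition 1 (The true coordinates are the most widely shared).** *Under Assumption 2, let $t=|S_j|$ and let $(h_1,\dots,h_t):\{0,1\}^{S_j}\to\{0,1\}^t$ be a bijection. Unless the $h_r$ are the features in $S_j$, up to order and complementation,*

$$
\sum_{r=1}^t n(h_r)\le\sum_{k\in S_j}n(A_k)-m .
$$

To use this margin, we must first find the level sets from only one noisy response per entry.

## 3 CALIGRAM Method

### 3.1 Denoising by Calibrated Gram–Schmidt

A *library* $\mathcal Z$ is a multiset of at most $J$ binary columns, each complemented if necessary so that its first entry is zero. It holds the current guesses for the features. Throughout, ties are broken by a fixed rule.

**Algorithm 1 (Denoising).** *Input:* responses, a tolerance $\eta\in(0,1]$ and a library $\mathcal Z$. For $j=1,\dots,J$:

1. Set $q=0\in\mathbb R^N$.
2. Call $h$ a *test* if $h$ or $-h$ is a member of $\mathcal Z$, an earlier residual $r_l$ with $l<j$, or an indicator $\mathbb 1\{q\ge v\}$ for the current $q$ and some real $v$.
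3. While some test has $\langle R_j-q,h\rangle>\eta$, replace $q$ by $q+\eta h$, clipped entrywise to $[0,1]$.
4. Set $q_j=q$ and $r_j=R_j-q_j$.

*Output:* $q_1,\dots,q_J$.

The indicator tests enforce calibration, and they include the constant vector. Using only earlier residuals keeps an item's own noise out of those tests.

### 3.2 Rebuilding the Features

Call a linear order on $\{0,1\}^t$ *additive* if some $w$ satisfies $w^\top(v-u)\ge1$ whenever $u$ precedes $v$. Its *canonical weight* is the unique such $w$ of least Euclidean norm. Permuting or complementing coordinates permutes or negates the entries of the canonical weight. Let the integer $W=W(s)\ge1$ bound $|w|_1$ over the finitely many canonical weights with $t\le s$.

Let $\epsilon$ be the largest reciprocal of an integer satisfying the first inequality below, and set

$$
\epsilon\le\min\Big\{\frac{\alpha}{30},\frac{\gamma^2}{10^4sW\kappa}\Big\},\qquad
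\beta=\frac{\epsilon^3}{16W},\qquad \lambda=6\epsilon W\kappa m. \tag{3}
$$

**Algorithm 2 (Rebuilding).** *Input:* responses and predictions $q_1,\dots,q_J$. Discarded items take no further part in the pass.

1. **Levels.** For each $j$, search for $2^t$ *levels* in $\epsilon\mathbb Z\cap[0,1]$, with $1\le t\le s$, that are pairwise at least $\gamma/2$ apart. All but at most $\epsilon N$ entries of $q_j$ must lie within $2\epsilon$ of a level, and each level must have at least $\alpha N/2$ such entries. Discard $j$ if the search fails. Otherwise, group the subjects into *cells* by nearest level. A *split* of $j$ is the indicator of a union of some, but not all, of its cells.

2. **Labels.** Let $\nu(z)$ count the items having a split within $\delta$-distance $2\epsilon$ of $z$. Label each item's cells bijectively by $\{0,1\}^t$, maximizing $\sum_r\nu(z_r)$ over the resulting coordinate splits $z_1,\dots,z_t$. These splits are the item's *nominees*.

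3. **Features.** An item *supports* $z$ if it has a nominee within $\bar\delta$-distance $2\epsilon$ of $z$. Among nominees with at least $m/2$ supporters, choose a maximal family with pairwise $\bar\delta\ge\alpha/3$. Call its $\widehat K$ members *centres*.

   Attach each nominee to the centre at $\bar\delta<\alpha/6$, if there is one, complementing that coordinate of the labels if needed to agree with the centre. Keep an item only if all its nominees attach, to distinct centres, and its levels put its labels in an additive order.

   For a kept item, let $\widehat w_j\in\mathbb R^{\widehat K}$ be the canonical weight, padded with zeros. Let $\widehat\phi_j$ map $\widehat w_j^\top u$ to the level labeled $u$, with linear interpolation.

4. **Subjects.** For each $i$, define
$$
\ell_{ij}(x)=\int_0^{\widehat w_j^\top x}\big(\widehat\phi_j(v)-R_{ij}\big)\,dv .
$$
Start from $y=0\in\{0,1\}^{\widehat K}$ and repeat the following $\lceil\log_2(2J)\rceil$ times.
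   - Find $x\in[0,1]^{\widehat K}$ minimizing $\sum_{j\text{ kept}}\ell_{ij}(x)+\lambda|x-y|_1$.
   - Each kept item rounds $\widehat\phi_j(\widehat w_j^\top x)$ to its nearest level, and casts that level's label as votes at its centres.
   - Replace $y$ by the coordinatewise majority vote.

*Output:* the matrix $\widehat{\mathbf A}$ whose $i$th row is the final $y$.

CALIGRAM starts with the empty library and performs $\lceil\log_2(2NJ)\rceil+1$ rounds. Each round runs Algorithm 1 with $\eta=\beta^2$, runs Algorithm 2, and takes the columns of $\widehat{\mathbf A}$ as the next library. Its only inputs besides the data are $s,\kappa,\alpha,\gamma$ and $m$.

## 4 Theoretical Guarantees for Recovery and Estimation

### 4.1 Denoising without Structural Assumptions

The first result uses neither Assumption 1 nor Assumption 2, and allows continuous features.

**Theorem 1.** *In model (1), let $\mathbf A\in[0,1]^{N\times K}$ be arbitrary. Suppose every $f_j$ is $1$-Lipschitz, $|\theta_j|_1\le L$ for some $L\ge1$, and $N\ge\log(NJ)$. Run Algorithm 1 with the empty library and $\eta=(\log(NJ)/N)^{1/3}$. With probability at least $1-(NJ)^{-10}$,*

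$$
\frac1{NJ}\sum_{i,j}(q_{ij}-P_{ij})^2\le L\bigg[\sqrt{\frac KJ}+19\Big(\frac{\log(NJ)}N\Big)^{1/6}+3\xi\bigg].
$$

The exponents do not depend on $K$. By comparison, the guarantee for singular value thresholding in general Lipschitz latent space models has an exponent of order $1/K$ (Chatterjee, 2015). We do not claim that the rate in Theorem 1 is optimal.

### 4.2 Exact Recovery

**Theorem 2.** *There is a constant $C=C(s,\kappa,\alpha,\gamma)$ with the following property. In model (1), with arbitrary nondecreasing links, suppose Assumptions 1 and 2 hold, $\xi\le\beta$, and*

$$
\min\{N,m\}\ge C\log(NJ).
$$

*Then CALIGRAM achieves exact recovery with probability at least $1-(NJ)^{-10}$. Its running time is at most $C$ times a polynomial in the input size whose degree is an absolute constant.*

Since $J\le\kappa mK$, a test of length $O(K\log(NK))$ suffices. At that length, $N=O(\log K)$ subjects suffice.

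**Corollary 1 (Item parameters).** *Under the conditions of Theorem 2, with probability at least $1-2(NJ)^{-10}$, the last round also recovers $S_j$ for every resolving item. Averaging such an item's responses over the subjects with pattern $u$ gives estimates satisfying*

$$
\max_{j\text{ resolving}}\ \max_u|\widehat p_j(u)-p_j(u)|\le\xi+C\sqrt{\log(NJ)/N}.
$$

*If all loadings are nonnegative, the complementation ambiguity can also be removed.*

Because recovery is exact, it can be repeated through the layers of a deep model.

**Corollary 2 (Several layers).** *Let $\mathbf A^{(0)},\dots,\mathbf A^{(D)}$ be random binary matrices with $N$ rows, of which only $\mathbf A^{(0)}$ is observed. Given $\mathbf A^{(l)},\dots,\mathbf A^{(D)}$, suppose $\mathbf A^{(l-1)}$ follows model (1) with feature matrix $\mathbf A^{(l)}$, and that the hypotheses of Theorem 2 other than Assumption 1 hold for each layer. Then all layers can be recovered exactly in polynomial time. The failure probability is at most $DN^{-10}$ plus the probability that some hidden layer violates Assumption 1.*

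### 4.3 Optimality of the Dimensions

Assumption 1 forces the columns of $\mathbf A$ to be distinct, so it cannot hold with $N<\log_2K$. The logarithm in the test length is needed even when the items are known.

**Proposition 2.** *Let $\mathbf A$ be uniformly random. Give each feature $m$ pure Bernoulli items, with mean $1/3$ when the feature is absent and $2/3$ when it is present. Every estimator achieves exact recovery with probability at most*

$$
\exp(-NK3^{-m})+2K^2e^{-N/72}.
$$

This design satisfies Assumption 2. When $N\gtrsim\log K$, it also satisfies Assumption 1 with high probability. Hence $m\gtrsim\log(NK)$ is necessary.

## 5 Discussion

For sparse designs satisfying our assumptions, avoiding the $2^K$ search does not depend on linearity. Monotonicity in a linear index supplies the denoising step, and the overlap between items then identifies the features.

Theorem 2 does not contain the guarantees of Gu, Huang and Xu (2026), whose linear model allows dense and tied loadings and absent feature patterns. Assumption 1 excludes strict prerequisite relations between features. Assumption 2 excludes tests made up mainly of items with tied means, such as conjunctive items. Our constants are very large, and doubly exponential in $s$. We report no experiments and do not claim that the tuning in (3) is practical.

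The main open problem is exact recovery with dense loadings and unknown links. Theorem 1 already denoises such models when the links are Lipschitz, but their level sets are too close together for Algorithm 2.

## Supplementary Material

### S.1 Proof of Proposition 1

Any $r$ of the functions $h_1,\dots,h_t$ take $2^r$ joint values, so together they depend on at least $r$ features. By Hall's theorem, there are distinct features $k_r\in S(h_r)$, and these exhaust $S_j$. Each $h_r$ satisfies $n(h_r)\le n(A_{k_r})$.

If some $S(h_r)$ contains a second feature, Assumption 2(b) improves that inequality by $m$. Otherwise, each $h_r$ is $A_{k_r}$ or its complement. ∎

### S.2 Analysis of Algorithm 1 and Proof of Theorem 1

Every test has entries in $[-1,1]$, and clipping cannot increase the distance to $R_j$. Each update therefore reduces $\|R_j-q\|^2$ by more than $2\eta^2-\eta^2=\eta^2$. Thus each item takes at most $\eta^{-2}$ updates. At termination, $|\langle r_j,h\rangle|\le\eta$ for every test $h$.

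**Lemma S.1.** *For all $c\in\mathbb R^J$,*

$$
\Big\|\sum_jc_jr_j\Big\|^2\le|c|_2^2+\eta|c|_1^2 .
$$

*If $\|v\|\le1$, at most $\|v\|^2/\eta$ items have $|\langle r_j,v\rangle|>\sqrt{2\eta}$.*

*Proof.* The first claim follows from $\|r_j\|\le1$ and $|\langle r_j,r_l\rangle|\le\eta$ for $l\ne j$. Suppose $n$ items exceed the threshold. Take $c_j=\operatorname{sign}\langle r_j,v\rangle$ on these items and zero elsewhere. Cauchy–Schwarz gives

$$
2\eta n^2\le\|v\|^2(n+\eta n^2)\le n\|v\|^2+\eta n^2 ,
$$

so $n\le\|v\|^2/\eta$. ∎

**Lemma S.2.** *Suppose $P_j=\phi_j(\mathbf Aw_j)$ for every $j$, where $|w_j|_1\le L$, $L\ge1$, and $\phi_j:\mathbb R\to[0,1]$ is nondecreasing and $1$-Lipschitz. Fix a nonrandom library and $\tau>0$ with $N\tau^2\ge2\eta^{-2}\log(NJ)$. There are events $O_j$, determined by $R_1,\dots,R_j$, such that*

$$
\mathbb P(O_j\mid R_1,\dots,R_{j-1})\le e^{-N\tau^2},
$$

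*and, outside $O_j$,*

$$
\|P_j-q_j\|^2\le\sum_kw_{jk}\langle r_j,A_k\rangle+L(6\eta+3\tau+3\xi). \tag{S1}
$$

*Proof.* The entries of $t=\mathbf Aw_j$ lie in $[-L,L]$. Redefine $\phi_j$ outside this interval, continuing with slope one until it reaches $0$ on the left and $1$ on the right. It then has a nondecreasing right inverse $\psi:[0,1]\to[-2L,2L]$.

Monotonicity and the Lipschitz bound give, entrywise,

$$
(P_j-q_j)^2\le(P_j-q_j)\big(t-\psi(q_j)\big).
$$

Since $P_j-q_j=r_j+(P_j-R_j)$, it follows that

$$
\|P_j-q_j\|^2\le\langle r_j,t\rangle-\langle r_j,\psi(q_j)\rangle+\langle P_j-R_j,\,t-\psi(q_j)\rangle .
$$

The vector $\psi(q_j)$ equals $\psi(0)\mathbf 1$ plus a nonnegative combination of indicators $\mathbb 1\{q_j\ge v\}$ with total weight at most $4L$. Hence $|\langle r_j,\psi(q_j)\rangle|\le6L\eta$. The entries of $t-\psi(q_j)$ are at most $3L$ in absolute value. So (S1) holds outside

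$$
O_j=\big\{\langle\mathbb ER_j-R_j,\,t-\psi(q_j)\rangle>3L\tau\big\}.
$$

Now condition on the earlier responses. Each step of the algorithm either stops or selects one of at most $2(2J+N)$ tests, which gives at most $(NJ)^2$ choices. Thus $q_j$ belongs to a set of at most $(NJ)^{2\eta^{-2}}$ vectors, and this set does not depend on $R_j$. For each fixed vector in it, Hoeffding's inequality bounds the probability of the displayed event by $e^{-2N\tau^2}$. A union bound finishes the proof. ∎

**Proof of Theorem 1.** Apply Lemma S.2 with $w_j=\theta_j$ and $\tau=4\sqrt\eta$. Then $N\tau^2=16\eta^{-2}\log(NJ)$, so with probability at least $1-(NJ)^{-10}$ no $O_j$ occurs. By Lemma S.1 and $\|A_k\|\le1$,

$$
\sum_k\Big\langle\sum_j\theta_{jk}r_j,A_k\Big\rangle
\le\sum_k\big(|\theta_{\cdot k}|_2+\sqrt\eta\,|\theta_{\cdot k}|_1\big)
\le L\sqrt{KJ}+LJ\sqrt\eta .
$$

Average (S1) over $j$ and use $\eta\le\sqrt\eta$. ∎

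### S.3 Denoising with a Data-Dependent Library

From now until Section S.5, assume the hypotheses of Theorem 2, with $C$ sufficiently large and $\eta=\beta^2$. Since $Km\le sJ$ and $m\ge s$, we have $K\le J$.

A small perturbation of $\theta_j$ on $S_j$ breaks all ties and gives an additive order along which $p_j$ is nondecreasing. Let $w_j\in\mathbb R^K$ be its canonical weight, padded with zeros. Consecutive patterns have indices at least one apart, so interpolation gives $P_j=\phi_j(\mathbf Aw_j)$ with $\phi_j$ nondecreasing and $1$-Lipschitz. Lemma S.2 therefore applies with $L=W$. For a resolving item, the order is simply that of its means.

Call item $j$ *good* if $\|q_j-P_j\|^2\le\epsilon^3$, and *bad* otherwise. Measure the error of a library by

$$
d(\mathcal Z)=\min\Big[\#\{\text{unmatched features}\}+\#\{\text{unmatched members of }\mathcal Z\}+\sum_{(k,z)\text{ matched}}\bar\delta(A_k,z)\Big],
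$$

where the minimum is over partial matchings. Then $Nd(\mathcal Z)$ is an integer, $d(\emptyset)=K$, and $d(\mathcal Z)=0$ means exact recovery.

**Proposition S.1.** *With probability at least $1-2e^{-N\eta/4}$, simultaneously for all libraries $\mathcal Z$, Algorithm 1 leaves at most $5\eta^{-1}\log(8NK)\,d(\mathcal Z)$ bad items.*

*Proof.* Fix a library, write $d=d(\mathcal Z)$, and take an optimal matching. Let $y_k$ be the column matched to $k$, oriented to be closest to $A_k$. Put $y_k=0$ if $k$ is unmatched. Then

$$
\sum_k\|A_k-y_k\|^2\le d,\qquad|\langle r_j,y_k\rangle|\le2\eta .
$$

By Lemma S.1, all but at most $d/\eta$ items satisfy $|\langle r_j,A_k-y_k\rangle|\le\sqrt{2\eta}$ for every $k$. Take $\tau=\sqrt\eta$ in Lemma S.2. Each such item is good unless $O_j$ occurs, because the right side of (S1) is at most

$$
W\big(\sqrt{2\eta}+8\eta+6\sqrt\eta\big)\le16W\sqrt\eta=\epsilon^3 .
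$$

It remains to bound the number of events $O_j$ that occur, uniformly in the library. A library with $Nd=u$ is specified by $u_1$ missing features, $u_2$ extra columns and $u_3$ flipped entries, where $N(u_1+u_2)+u_3=u$. The number of such libraries is at most

$$
\sum_{u_1,u_2,u_3}K^{u_1}2^{Nu_2}(NK)^{u_3}\le(u+1)^2(NK)^u\le(4NK)^u .
$$

For a fixed library, successive conditioning shows that at least $n$ of the events occur with probability at most $(Je^{-N\eta})^n\le e^{-nN\eta/2}$. Set

$$
n_u=1+\Big\lfloor\frac{4u\log(8NK)}{N\eta}\Big\rfloor\ \ge\ \frac12+\frac{2u\log(8NK)}{N\eta}.
$$

The probability that some library has $n_u$ or more such events, where $u=Nd$, is at most

$$
\sum_{u\ge0}(4NK)^u\,e^{-N\eta/4}(8NK)^{-u}=2e^{-N\eta/4}.
$$

Otherwise, every library leaves at most $d/\eta+4d\log(8NK)/\eta$ bad items. ∎

### S.4 Analysis of Algorithm 2

Let $\mathcal E$ be the event that

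$$
\Big|\sum_{j\text{ resolving}}w_{jk}(R_{ij}-\mathbb ER_{ij})\Big|\le\epsilon W\kappa m\qquad\text{for all }i,k. \tag{S2}
$$

The weights are nonrandom, and each sum has at most $\kappa m$ nonzero terms. Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le2NKe^{-2\epsilon^2\kappa m}$.

**Proposition S.2.** *On $\mathcal E$, for every collection of predictions with $b$ bad items, Algorithm 2 returns a library with $d\le C_1b/m$. The constant $C_1$ depends only on $s,\kappa,\gamma$.*

*Proof.* Here $O(\cdot)$ hides only such constants. In particular, a quantity that is $O(b)$ vanishes when $b=0$. We follow the four steps of the algorithm.

**Step 1: the cells of good items.** Let $j$ be good. Call subject $i$ *accurate* if $|q_{ij}-P_{ij}|\le\epsilon$. By Markov's inequality, all but at most $\epsilon N$ subjects are accurate. If $j$ is resolving,rounding its means down to the grid gives valid levels, so it is not discarded.

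Consider any good item that is not discarded. Each pattern $u\in\{0,1\}^{S_j}$ occurs in more than $2\epsilon N$ subjects. One of them is accurate and has a prediction within $2\epsilon$ of a level. Thus some level $g_j(u)$ satisfies

$$
|g_j(u)-p_j(u)|\le3\epsilon. \tag{S3}
$$

Since $4\epsilon<\gamma/4$, every accurate subject with pattern $u$ lies in the cell of $g_j(u)$. Every cell has more than $\epsilon N$ members, so $g_j$ is onto. For a resolving item, $6\epsilon<\gamma$ makes $g_j$ a bijection that preserves the order of the means.

Consequently, every split of a good item is within $\epsilon$ of a junta on $S_j$. For a good resolving item, every junta on $S_j$ arises in this way.

**Step 2: labels.** Charge a bad item $l$ to a junta $h$ if $S(h)\subseteq S_l$, or if $l$ has a split within $3\epsilon$ of $h$. By (2), each bad item is charged to at most $2\cdot2^{2^s}$ juntas. So only $O(b/m)$ juntas receive more than $m/(4s)$ charges. By Assumption 2(a), only $O(b)$ sets $S_j$ contain $S(h)$ for one of these juntas.

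Let $j$ be any other good resolving item, and let its split $z$ correspond to the junta $h$. By Step 1 and (2):

- A good resolving item $l$ is counted by $\nu(z)$ exactly when $S(h)\subseteq S_l$.
- A good non-resolving item is counted only if $S(h)\subseteq S_l$, and there are at most $\beta m$ such items.
- A bad item counted by either $\nu(z)$ or $n(h)$ is charged to $h$.

Hence

$$
|\nu(z)-n(h)|\le\frac m{4s}+\beta m<\frac m{2s}.
$$

The score of every labeling is therefore perturbed by less than $m/2$. By Proposition 1, the chosen labels are the true patterns, up to permuting and complementing coordinates.

Call a good resolving item with such labels *faithful*. We have shown that all but $O(b)$ resolving items are faithful.

**Step 3: centres.** Distances in this step are in $\bar\delta$. A nominee is within $2\epsilon$ of at most one centre, so each item supports at most $s$ centres. In particular, $\widehat K\le2sJ/m\le J$, as a library requires.

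We will use the following bound several times:

$$
\text{at most }\beta m\text{ good non-resolving items have a nominee within }\alpha/6\text{ of any given centre.} \tag{S4}
$$

Indeed, the corresponding juntas are pairwise within $\alpha/3+2\epsilon<\alpha$. By (2), they coincide up to complementation. The items therefore share a feature, and Assumption 2(c) applies.

Call a centre *genuine* if it is within $3\epsilon$ of some $A_k$, and *spurious* otherwise. A genuine centre belongs to a unique feature, and each feature has at most one.

No faithful item supports a spurious centre. By (S4), at least $m/4$ of its supporters are bad or are unfaithful resolving items. There are $O(b)$ such items, so there are $O(b/m)$ spurious centres.

Every feature has at least $m$ resolving items, so all but $O(b/m)$ features have at least $m/2$ faithful items. Such a feature is within $\epsilon$ of a nominee with at least $m/2$ supporters. By maximality, it is within $\alpha/3+\epsilon<\alpha/2$ of a centre. That centre is either its own genuine centre or a spurious one, and by (2) it is this close to no other feature. Thus only $O(b/m)$ features lack a genuine centre. They belong to $O(b)$ items.

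Call a faithful item *correct* if all its features have genuine centres. All but $O(b)$ resolving items are correct. Since $4\epsilon<\alpha/6$, a correct item attaches to exactly those centres, and it is kept.

For notational convenience, complement the columns of $\mathbf A$ to agree with their genuine centres. This only changes signs in (S2). For a correct item, $\widehat w_j$ now equals $w_j$ on the corresponding coordinates.

**Step 4: decoding.** Fix a subject $i$. Let $x^*$ equal $a_{ik}$ at the genuine centre of $k$, and zero at spurious centres. Consider one iteration, starting from $y$ and with minimizer $x$. Write

$$
e=|y-x^*|_1,\qquad v=x-x^*,\qquad
\Delta_j=\widehat\phi_j(\widehat w_j^\top x)-\widehat\phi_j(\widehat w_j^\top x^*).
$$

Each $\widehat\phi_j$ is nondecreasing and $1$-Lipschitz, so

$$
\ell_{ij}(x)-\ell_{ij}(x^*)\ge\big(\widehat\phi_j(\widehat w_j^\top x^*)-R_{ij}\big)\widehat w_j^\top v+\tfrac12\Delta_j^2. \tag{S5}
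$$

We bound the sum of the linear terms over kept items in three groups.

- For a correct item, (S3) gives $|\widehat\phi_j(\widehat w_j^\top x^*)-\mathbb ER_{ij}|\le3\epsilon+\xi\le4\epsilon$. These biases contribute at most $4\epsilon W\kappa m|v|_1$ in absolute value. For the noise, read $v$ as a vector on the features, with zeros at features lacking a genuine centre. Extending the sum to all resolving items changes it by $O(b)$. By (S2), the noise contributes at most $\epsilon W\kappa m|v|_1+O(b)$.
- By (S4), good non-resolving items contribute at most $W\beta m|v|_1\le\epsilon W\kappa m|v|_1$.
- The remaining $O(b)$ items contribute at most $W$ each.

Summing (S5) and using the optimality of $x$ gives

$$
\tfrac12\sum_{j\text{ correct}}\Delta_j^2-\lambda|v|_1-O(b)\le\lambda e-\lambda|x-y|_1 .
$$

Since $|v|_1\le|x-y|_1+e$, we obtain

$$
\sum_{j\text{ correct}}\Delta_j^2\le4\lambda e+O(b).
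$$

A correct item votes wrongly only if $|\Delta_j|\ge\gamma/4$. Call an item *exceptional* if it is bad, resolving but not correct, or correct but voting wrongly. There are at most $64\lambda e/\gamma^2+O(b)$ exceptional items.

For a feature $k$ with a genuine centre, let $Z_k$ count the exceptional items that contain $k$ or are attached to that centre. The centre receives at least $m-Z_k$ right votes and at most $Z_k+\beta m$ wrong ones. Its majority can be wrong or tied only if $Z_k\ge m/4$. Each item is counted in at most $2s$ of the $Z_k$. Adding the spurious centres, the error after this iteration is at most

$$
\frac{8s}{m}\cdot\frac{64\lambda e}{\gamma^2}+O(b/m)
=\frac{3072\,s\epsilon W\kappa}{\gamma^2}\,e+O(b/m)
\le\frac e2+O(b/m).
$$

Initially $e\le J$, so finally $e\le\frac12+O(b/m)$. As $e$ is an integer, this implies $e=O(b/m)$. The bound holds for every subject. Matching genuine centres to their features now gives $d=O(b/m)$. ∎

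### S.5 Proofs of Theorem 2 and Its Corollaries

**Proof of Theorem 2.** For large $C$, the events of Propositions S.1 and S.2 hold together with probability at least $1-(NJ)^{-10}$. Both propositions are uniform in their inputs, so they apply to every round even though the data are reused. Successive libraries satisfy

$$
d(\mathcal Z_{t+1})\le\frac{5C_1\log(8NK)}{\eta m}\,d(\mathcal Z_t)\le\tfrac12\,d(\mathcal Z_t).
$$

We start from $d=K\le J$. After $\lceil\log_2(2NJ)\rceil$ rounds we have $d<1/N$, and hence $d=0$. The last round then has no bad items and again returns $d=0$.

For the running time, Algorithm 1 makes a bounded number of updates per item. Steps 1–3 of Algorithm 2 enumerate a bounded number of objects per item and compare them in pairs. In Step 4, $|x-y|_1$ is linear on the unit cube because $y$ is binary. Each $\ell_{ij}$ is a convex piecewise-quadratic function of one linear form, with a bounded number of pieces.

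Introducing one variable per piece gives a convex quadratic program with $O(J)$ variables and constraints. Such a program with rational data can be solved exactly in polynomial time (Kozlov et al., 1980). None of these polynomial degrees depends on $s,\kappa,\alpha,\gamma$. ∎

**Proof of Corollary 1.** In the last round $b=0$, so every resolving item is correct and its centres give $S_j$. The averages then coincide with those computed from the true $\mathbf A$. There are at most $2^sJ$ of them, each over at least $\alpha N$ independent responses. Hoeffding's inequality and a union bound give the stated error.

If the loadings are nonnegative, a resolving item's mean increases in each of its features, so its canonical weights are positive. At each centre, at least $m$ attached items are correct and at most $\beta m$ are not. The majority sign of their weights therefore determines the orientation of the feature. ∎

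**Proof of Corollary 2.** After recovering a layer, apply a uniformly random permutation and complementation to its columns, and use it as the next response matrix. On the event of exact recovery, this matrix can be coupled to equal the true layer under an independent uniform permutation and complementation.

These operations preserve the hypotheses. In particular, a complemented item has loading $-\theta_j$ and link $t\mapsto1-f_j(-t)$. Apply Theorem 2 conditionally on the randomization and the higher layers, and take a union bound over layers. ∎

### S.6 Proof of Proposition 2

First consider recovering $\mathbf A$ with its given labels. The posterior factorizes over entries, so entrywise majority maximizes the probability of success. It errs at an entry whenever all $m$ responses point the wrong way, which has probability $3^{-m}$. Its success probability is therefore at most

$$
(1-3^{-m})^{NK}\le\exp(-NK3^{-m}).
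$$

Now suppose the columns have been recovered up to permutation and complementation. For each $k$, choose the column or complement that agrees most often with the first item of feature $k$. The expected agreement is $2/3$ for $A_k$ and at most $1/2$ for each of the other $2K-1$ candidates.

By Hoeffding's inequality at deviation $1/12$, this rule restores all labels outside an event of probability at most $2K^2e^{-N/72}$. Adding the two bounds proves the claim. ∎
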